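\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\re}{Re}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ah}{A^{\frac12}}
\newcommand{\Ac}{A_{\rm c}}
\newcommand{\Vc}{V_{\rm c}}
\newcommand{\Vf}{V_{\rm f}}
\newcommand{\ec}{\mathbf{e}_{\rm c}}
\newcommand{\eh}{\hat{\mathbf{e}}_{\rm c}}
\newcommand{\rc}{\mathbf{r}_{\rm c}}
\newcommand{\rTG}{\rho_{\rm TG}}
\newcommand{\rITG}{\rho_{\rm ITG}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
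\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bq}{\mathbf{q}}

\begin{document}

\title[Worst-case factors of inexact two-grid methods]{Worst-case convergence factors of inexact two-grid methods for symmetric positive semidefinite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 65F10, 65N55; Secondary 15A18, 65F08}
\keywords{two-grid methods, inexact coarse solvers, asymptotic convergence factor, conjugate gradient method, semidefinite systems}

\begin{abstract}
We study two-grid methods for symmetric positive semidefinite systems whose coarse solver, possibly nonlinear, is known only to have relative accuracy $\eps$. For every symmetric smoother, the worst-case asymptotic convergence factor is identified with an explicit eigenvalue. For arbitrary smoothers we give a resolvent formula, which is an upper bound and becomes exact when the system is duplicated. We then obtain the largest coarse tolerances that guarantee a prescribed convergence factor. For smoothers such as symmetrized Gauss--Seidel, the worst-case loss is linear in $\eps$ for general coarse solvers but quadratic for conjugate gradients, and the sharp quadratic bound is attained by the standard conjugate gradient method. These results sharpen a recent estimate of Xu and correct the asymptotic bound inferred from it.
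\end{abstract}

\maketitle

\section{Introduction}

A multigrid cycle combines a \textit{smoother} with a \textit{coarse-grid correction}; see, e.g.,~\cite{Trottenberg,XZ2017}. When the coarsest problem is large, it is usually handed to an inner iteration, such as the conjugate gradient (CG) method, which is stopped at a moderate tolerance. The cycle is then nonlinear, and one wants to know how loose the tolerance may be before the outer iteration slows down.

With an exact coarse solver, the convergence factor is given by an identity. For symmetric positive definite (SPD) systems it can be found in~\cite{FVZ}. Symmetric positive semidefinite (SPSD) systems were treated in~\cite{Lee2008,Notay2016,XZ2017} under conditions involving the null space, and Xu~\cite[Theorem~3.3]{Xu2024} removed those conditions. For recent identities in the nonsymmetric case, see~\cite{NR2026}. Inexact coarse solvers represented by SPD matrices were analyzed in~\cite{Notay2007,XuZhang}.

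For general coarse solvers of relative accuracy $\eps$, the results we know are upper bounds for one cycle. Those in~\cite[Theorem~3.5]{Xu2021} and~\cite[Theorem~3.1]{VCS} add a term linear in $\eps$ to the exact factor. The analysis of recursive Krylov cycles in~\cite{HVX} (see also~\cite{NV}) gives the factor $\sqrt{\rho+\eps^{2}(1-\rho)}$ for a symmetric cycle with exact factor $\rho$. Closest to our work is~\cite[Theorem~4.3]{Xu2024}, an estimate for SPSD systems without postsmoothing; a counterpart for nonsymmetric systems appears in~\cite{Xu2022}. From that estimate, the inequality
\begin{equation}\label{claimed}
\rITG\leq\sqrt{\rTG^{2}+\eps^{2}\big(1-\rTG^{2}\big)}
\end{equation}
is inferred in~\cite[(4.18)]{Xu2024} for the asymptotic factors $\rTG$ and $\rITG$ of the exact and inexact methods.

A bound for one cycle, however, does not determine the behavior of many cycles, because the error left by one coarse solve is fed into all later ones. Here we analyze the whole iteration. The main results are the following.
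\begin{itemize}[leftmargin=0.85cm]
\item We replace the estimate of~\cite{Xu2024} by identities: for one cycle with any smoother (Theorem~\ref{thm:one}), and for the worst-case asymptotic factor with any symmetric smoother (Theorem~\ref{thm:sym}). The latter determines the worst-case number of cycles to within one.
\item For arbitrary smoothers, we give formulas for the asymptotic factor, both for general coarse solvers and for those which, like CG, satisfy a Galerkin orthogonality condition (Theorem~\ref{thm:gen}). They are upper bounds for every system, and identities for a system consisting of two or four copies of it, respectively.
\item We find the optimal coarse tolerances in four settings (Theorem~\ref{thm:tol}). For example, with a symmetrized smoother and CG as the coarse solver, the asymptotic factor is at most
\begin{equation}\label{Phi}
\Phi(\rho,\eps):=\frac{\rho(1-\eps^{2})+\sqrt{\rho^{2}(1-\eps^{2})^{2}+4\eps^{2}}}{2},\qquad\rho=\rTG,
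\end{equation}
and this value is attained. For $\rho>0$ it exceeds $\rho$ by only $O(\eps^{2})$.
\end{itemize}
As in~\cite{Xu2024}, nothing is assumed about the null space. The results have two further consequences.
\begin{itemize}[leftmargin=0.85cm]
\item The bound~\eqref{Phi} holds for every single symmetric two-grid cycle or V-cycle with CG on the coarsest level. In this setting it lowers the loss in the bounds of~\cite{Xu2021,VCS} from first to second order in $\eps$.
\item The inequality~\eqref{claimed} fails, even for symmetrized Gauss--Seidel smoothing and CG. It is valid when $\rTG$ is replaced by the one-cycle factor of the exact method, and \cite[Theorem~4.3]{Xu2024} itself is not affected.
\end{itemize}

Theorem~\ref{thm:gen} uses ideas from robust control: the small-gain argument with exponential weights, multipliers for quadratic constraints, and worst-case trajectories built from single modes; see~\cite{BLR,HP,VSL}. We prove what we need directly.

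Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:gen} contains the general convergence formulas, and Section~\ref{sec:orth} refines them for orthogonal coarse solvers. Section~\ref{sec:tol} gives the optimal tolerances and the counterexample to~\eqref{claimed}. Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

The following notation is used throughout.
\begin{itemize}[leftmargin=0.9cm]
\item[--] $\mathcal{R}(\cdot)$, $\mathcal{N}(\cdot)$, and $(\cdot)^{\dagger}$ are the range, null space, and Moore--Penrose inverse.
\item[--] $\lambda_{1}(\cdot)\leq\lambda_{2}(\cdot)\leq\cdots$ are the eigenvalues of a matrix with real spectrum, and $\lambda_{\min}(\cdot)$, $\lambda_{\max}(\cdot)$ are the extreme ones.
\item[--] $X\preceq Y$ means that $Y-X$ is SPSD.
\item[--] $\|\cdot\|$ is the Euclidean norm or the operator norm induced by it.
\item[--] $\|\bv\|_{A}=\sqrt{\bv^{T}A\bv}$ and $\|X\|_{A}=\sup_{\bv\notin\mathcal{N}(A)}\|X\bv\|_{A}/\|\bv\|_{A}$.
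\end{itemize}

Let $A\in\mathbb{R}^{n\times n}$ be SPSD, let $\mathbf{f}\in\mathcal{R}(A)$, and let $\bu$ be any solution of $A\bu=\mathbf{f}$. The smoother $M\in\mathbb{R}^{n\times n}$ and the prolongation $P\in\mathbb{R}^{n\times n_{\rm c}}$ are subject to two assumptions.
\begin{itemize}[leftmargin=1.5cm]
\item[\textbf{(A1):}] $\|I-MA\|_{A}\leq1$.
\item[\textbf{(A2):}] With $\Ac:=P^{T}AP$, $s:=\rank(\Ac)$, and $r:=\rank(A)$, one has $0<s<r$.
\end{itemize}
We study repeated application of Algorithm~\ref{alg} in exact arithmetic.

\begin{algorithm}[!htbp]
\caption{\ One inexact two-grid cycle, $\bu_{k}\mapsto\bu_{k+1}$.}\label{alg}
\begin{algorithmic}[1]
\State Smoothing: $\bu_{k}'\gets\bu_{k}+M(\mathbf{f}-A\bu_{k})$
\State Restriction: $\rc\gets P^{T}(\mathbf{f}-A\bu_{k}')$
\State Coarse solve: compute an approximation $\eh$ to $\ec:=\Ac^{\dagger}\rc$
\State Prolongation: $\bu_{k+1}\gets\bu_{k}'+P\eh$
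\end{algorithmic}
\end{algorithm}

Fix $\eps\in(0,1)$. A \textit{run} is a sequence of cycles in each of which
\begin{equation}\label{acc}
\|\ec-\eh\|_{\Ac}\leq\eps\|\ec\|_{\Ac}.
\end{equation}
This is the accuracy condition of~\cite{Xu2024}. The coarse solver may be nonlinear and may change from cycle to cycle. The run is \textit{orthogonal} if each cycle also satisfies
\begin{equation}\label{orth}
\eh^{T}(\rc-\Ac\eh)=0.
\end{equation}

\begin{remark}\label{rem:line}
CG and preconditioned CG, started from zero, satisfy~\eqref{orth} at every step; this property is also used in~\cite[Lemma~3.5]{HVX}. Any other solver can be made to satisfy~\eqref{orth} by multiplying its output by $\rc^{T}\eh/\|\eh\|_{\Ac}^{2}$ whenever the denominator is nonzero. This line search does not increase the left side of~\eqref{acc}. Optimizing the step length of a coarse-grid correction is an old idea; see, e.g.,~\cite{Reusken}.
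\end{remark}

The worst-case factor for $\nu$ cycles and the worst-case asymptotic factor are
\[
\Gamma_{\nu}(\eps):=\sup\frac{\|\bu-\bu_{\nu}\|_{A}}{\|\bu-\bu_{0}\|_{A}},\qquad
\rITG(\eps):=\lim_{\nu\to\infty}\Gamma_{\nu}(\eps)^{1/\nu},
\]
where the supremum is over all runs with $\|\bu-\bu_{0}\|_{A}\neq0$. The limit exists since $\Gamma_{\nu+\nu'}\leq\Gamma_{\nu}\Gamma_{\nu'}$. Restricting the supremum to orthogonal runs defines $\Gamma_{\nu}^{\perp}(\eps)$ and $\rITG^{\perp}(\eps)$.

Put $V=\mathcal{R}(A)$ and $\Vc=\mathcal{R}(\Ah P)$, and let $\Vf$ be the orthogonal complement of $\Vc$ in $V$. We regard
\[
S:=I-\Ah M\Ah,\quad\Pi:=\Ah P\Ac^{\dagger}P^{T}\Ah,\quad D_{t}:=I-(1-t)\Pi,\quad E:=D_{0}S
\]
as operators on $V$. Then $\|S\|=\|I-MA\|_{A}\leq1$, and $\Pi$ is the orthogonal projector onto $\Vc$. The exact method has one-cycle factor $\sigma:=\|E\|$, and its asymptotic factor $\rTG$ is the spectral radius of $E$. Since exact solves satisfy~\eqref{acc} and~\eqref{orth},
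\begin{equation}\label{trivial}
\rTG\leq\rITG^{\perp}(\eps)\leq\rITG(\eps).
\end{equation}

\begin{lemma}\label{lem:run}
The sequences $\bx_{k}=\Ah(\bu-\bu_{k})$ produced by runs are exactly the sequences in $V$ that satisfy
\begin{equation}\label{rec}
\bx_{k+1}=E\bx_{k}+\bw_{k},\qquad\bw_{k}\in\Vc,\qquad\by_{k}:=\Pi S\bx_{k},
\end{equation}
with $\|\bw_{k}\|\leq\eps\|\by_{k}\|$. Orthogonal runs correspond to the additional condition $\bw_{k}^{T}\by_{k}=\|\bw_{k}\|^{2}$.
\end{lemma}

\begin{proof}
We have $\rc=P^{T}\Ah S\bx_{k}\in\mathcal{R}(\Ac)$. Hence $\rc=\Ac\ec$ and $\Ah P\ec=\by_{k}$. The vector $\bw_{k}:=\Ah P(\ec-\eh)$ ranges over $\Vc$ as $\eh$ varies, and $\bx_{k+1}=S\bx_{k}-\by_{k}+\bw_{k}$. Finally, $\|\ec\|_{\Ac}=\|\by_{k}\|$, $\|\ec-\eh\|_{\Ac}=\|\bw_{k}\|$, and the left side of~\eqref{orth} equals $(\by_{k}-\bw_{k})^{T}\bw_{k}$.
\end{proof}

We also call such sequences $(\bx_k)$ runs. The choice $\eh=(1-t)\ec$ corresponds to $\bw_{k}=t\by_{k}$ and gives $\bx_{k+1}=D_{t}S\bx_{k}$.

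To express the results through the original matrices, let $\Pi_{A}=P\Ac^{\dagger}P^{T}A$. For a symmetric $N\in\mathbb{R}^{n\times n}$, let $S_{N}$ be the restriction of $I-\Ah N\Ah$ to $V$, and set
\begin{gather*}
F_{t}(N):=NA+(1-t)(I-NA)\Pi_{A},\\
\mu_{+}(N,t):=1-\lambda_{n-r+1}\big(F_{t}(N)\big),\qquad\mu_{-}(N,t):=\lambda_{\max}\big(F_{t}(N)\big)-1.
\end{gather*}
The symmetrized smoother $\widetilde{M}:=M+M^{T}-MAM^{T}$ satisfies $S_{\widetilde{M}}=SS^{T}$.

\begin{lemma}\label{lem:eig}
Let $\|S_{N}\|\leq1$ and $t\leq1$, and assume that $t\geq0$ or $S_{N}\succeq0$. Then $D_{t}S_{N}$ and $F_{t}(N)$ have real spectra, and
\[
\lambda_{\max}(D_{t}S_{N})=\mu_{+}(N,t),\qquad\lambda_{\min}(D_{t}S_{N})=-\mu_{-}(N,t).
\]
\end{lemma}

\begin{proof}
The operator $D_{t}S_{N}$ has the same eigenvalues as $D_{t}^{1/2}S_{N}D_{t}^{1/2}$ or $S_{N}^{1/2}D_{t}S_{N}^{1/2}$. They are therefore real and at most $1$. Write $F_{t}(N)=ZA$ with $Z=N+(1-t)(I-NA)P\Ac^{\dagger}P^{T}$. Its characteristic polynomial is that of $\Ah Z\Ah$, which vanishes on $\mathcal{N}(A)$ and equals $I-S_{N}D_{t}$ on $V$. So the spectrum of $F_{t}(N)$ consists of $n-r$ zeros and the $r$ nonnegative numbers $1-\lambda_{i}(D_{t}S_{N})$.
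\end{proof}

Some statements concern the \textit{$m$-fold system} $(I_{m}\otimes A,\,I_{m}\otimes M,\,I_{m}\otimes P)$, in which $m$ right-hand sides are treated together and~\eqref{acc}, \eqref{orth} are imposed on the stacked vectors. It has the same $\sigma$, $\rTG$, and $\mu_{\pm}$ as the original system. A bound attained by the $m$-fold system is thus the best among all bounds that are unchanged by taking copies.

\section{Convergence analysis of Algorithm~\ref{alg}}\label{sec:gen}

We begin with one cycle and then turn to the asymptotic factor, first for arbitrary smoothers and then for symmetric ones.

\subsection{A single cycle}

\begin{theorem}\label{thm:one}
It holds that
\begin{equation}\label{one}
\Gamma_{1}(\eps)=\sqrt{1-\lambda_{n-r+1}\big(\widetilde{M}A+(1-\eps^{2})(I-\widetilde{M}A)\Pi_{A}\big)}.
\end{equation}
\end{theorem}

\begin{proof}
Since $E\bx_{k}\perp\bw_{k}$, every run satisfies
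\begin{equation}\label{step}
\|\bx_{k+1}\|^{2}\leq\|E\bx_{k}\|^{2}+\eps^{2}\|\by_{k}\|^{2}=\|D_{\eps}S\bx_{k}\|^{2},
\end{equation}
with equality for $\bw_{k}=\eps\by_{k}$. Thus $\Gamma_{1}(\eps)^{2}=\lambda_{\max}(S^{T}D_{\eps^{2}}S)=\lambda_{\max}(D_{\eps^{2}}SS^{T})$. Now apply Lemma~\ref{lem:eig} with $N=\widetilde{M}$.
\end{proof}

\begin{remark}
At $\eps=0$, \eqref{one} is the exact identity of~\cite{Xu2024}, in the form of Lemma~3.1 there. The inequality~\eqref{step} is an intermediate step in~\cite{Xu2021,Xu2024}. With $T=E^{T}E$ and $K=S^{T}\Pi S$, we have $\Gamma_{1}(\eps)^{2}=\lambda_{\max}(T+\eps^{2}K)$. The estimate in~\cite[Theorem~4.3]{Xu2024}, with its parameter $\rho$ equal to $\sigma$, bounds this eigenvalue by
\[
\min\big\{\sigma^{2}+\eps^{2}\|K\|,\ (1-\eps^{2})\sigma^{2}+\eps^{2}\|S\|^{2}\big\}.
\]
The second entry never exceeds the first, because $S^{T}S=T+K$. It is strictly larger than $\Gamma_{1}(\eps)^{2}$ unless the largest eigenvalues of $T$ and $T+K$ have a common eigenvector. Note also that $\rITG(\eps)\leq\Gamma_{1}(\eps)$.
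\end{remark}

\subsection{Arbitrary smoothers}

For complex $\zeta$ with $|\zeta|>\rTG$, define
\[
G(\zeta):=\Pi S(\zeta I-E)^{-1}\big|_{\Vc},
\]
acting on the complexification of $\Vc$. The next lemma is a weighted small-gain estimate.

\begin{lemma}\label{lem:gain}
Let $\gamma>\rTG$, $c\in\mathbb{R}$, and $\eta>\kappa:=\max_{|\zeta|=\gamma}\|G(\zeta)-cI\|$. There is a constant $C$ such that every solution of~\eqref{rec} with $\|\by_{k}-c\bw_{k}\|\geq\eta\|\bw_{k}\|$ for all $k$ satisfies $\|\bx_{k}\|\leq C\gamma^{k}\|\bx_{0}\|$.
\end{lemma}

\begin{proof}
Put $C_{0}^{2}=\sum_{k\geq0}\gamma^{-2k}\|E^{k}\|^{2}<\infty$ and $|\bw|_{\ell}^{2}=\sum_{k=0}^{\ell}\gamma^{-2k}\|\bw_{k}\|^{2}$. From~\eqref{rec},
\begin{equation}\label{duhamel}
\bx_{k}=E^{k}\bx_{0}+\sum_{j<k}E^{k-1-j}\bw_{j},\qquad
\by_{k}-c\bw_{k}=\Pi SE^{k}\bx_{0}+\sum_{j\leq k}G_{k-j}\bw_{j},
\end{equation}
where $G_{0}=-cI$ and $G_{i}=\Pi SE^{i-1}|_{\Vc}$ for $i\geq1$. On $|\zeta|=\gamma$, the series $\sum_{i}G_{i}\zeta^{-i}$ converges absolutely to $G(\zeta)-cI$. Apply Parseval's identity on this circle to $(G(\zeta)-cI)\sum_{j\leq\ell}\bw_{j}\zeta^{-j}$. It shows that the last sum in~\eqref{duhamel}, as a sequence in $k$, has $|\cdot|_{\ell}$-norm at most $\kappa|\bw|_{\ell}$. Hence
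\[
\eta|\bw|_{\ell}\leq C_{0}\|\bx_{0}\|+\kappa|\bw|_{\ell},
\]
so $|\bw|_{\ell}\leq C_{0}\|\bx_{0}\|/(\eta-\kappa)$ for all $\ell$. By the first formula in~\eqref{duhamel} and the Cauchy--Schwarz inequality, $\gamma^{-k}\|\bx_{k}\|\leq C_{0}\|\bx_{0}\|+\gamma^{-1}C_{0}|\bw|_{k}$.
\end{proof}

For $\gamma>\rTG$ and $c\in\mathbb{R}$, let
\[
h(\gamma,c):=\max_{|\zeta|=\gamma}\|G(\zeta)-cI\|^{2}+2c-c^{2}.
\]

\begin{theorem}\label{thm:gen}
Define
\begin{align*}
R(\eps)&:=\inf\big\{\gamma>\rTG:\ h(\gamma,0)<\eps^{-2}\big\},\\
R^{\perp}(\eps)&:=\inf\big\{\gamma>\rTG:\ h(\gamma,c)<\eps^{-2}\text{ for some }c\in\mathbb{R}\big\}.
\end{align*}
Then
\[
\rITG(\eps)\leq R(\eps)\quad\text{and}\quad\rITG^{\perp}(\eps)\leq R^{\perp}(\eps).
\]
Both $R$ and $R^{\perp}$ are the same for all $m$-fold systems. The first inequality is an equality for the $2$-fold system, and the second for the $4$-fold system.
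\end{theorem}

\begin{proof}
Both sets are nonempty because $G(\zeta)\to0$ as $\zeta\to\infty$. Taking $m$ copies replaces $G$ by $I_{m}\otimes G$, which leaves $h$ unchanged.

\textit{Upper bounds.} Suppose that $h(\gamma,c)<\eps^{-2}$. For an orthogonal run,
\[
\|\by_{k}-c\bw_{k}\|^{2}=\|\by_{k}\|^{2}-(2c-c^{2})\|\bw_{k}\|^{2}\geq(\eps^{-2}-2c+c^{2})\|\bw_{k}\|^{2}.
\]
If $c=0$, this holds for every run. Lemma~\ref{lem:gain} applies with $\eta^{2}=\eps^{-2}-2c+c^{2}$ and gives both inequalities.

\textit{Equality for general runs.} By~\eqref{trivial}, we may assume that $R(\eps)>\rTG$. Fix $\gamma\in(\rTG,R(\eps))$. For $|\zeta|=\gamma$ and a unit vector $\bw$ in the complexification of $\Vc$, the sequences
\begin{equation}\label{mode}
\bx_{k}=\zeta^{k}(\zeta I-E)^{-1}\bw,\qquad\bw_{k}=\zeta^{k}\bw,\qquad\by_{k}=\zeta^{k}G(\zeta)\bw
\end{equation}
solve~\eqref{rec}, and $\|\bx_{k}\|=\gamma^{k}\|\bx_{0}\|\neq0$. As $h(\gamma,0)\geq\eps^{-2}$, we can choose $\zeta$ and $\bw$ so that $\eps\|G(\zeta)\bw\|\geq1$. Stacking real and imaginary parts gives a run of the $2$-fold system. Its asymptotic factor $\gamma$ can be taken arbitrarily close to $R(\eps)$.

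\textit{Equality for orthogonal runs.} Again assume that $R^{\perp}(\eps)>\rTG$, and fix $\gamma$ strictly between these numbers. Consider the compact planar set and the ray
\[
W=\big\{\big(\re\bw^{*}G(\zeta)\bw,\ \|G(\zeta)\bw\|^{2}\big):|\zeta|=\gamma,\ \|\bw\|=1\big\},\quad
\mathcal{L}=\{(1,q):q\geq\eps^{-2}\}.
\]
For every $c\in\mathbb{R}$,
\begin{equation}\label{hW}
\max_{(p,q)\in W}\big(q+2c(1-p)\big)=h(\gamma,c)\geq\eps^{-2}.
\end{equation}
We claim that $\conv W$ meets $\mathcal{L}$. If not, strict separation gives $a\in\mathbb{R}$ and $\tau\geq0$ with $\max_{W}(ap+\tau q)<a+\tau\eps^{-2}$. Since $W$ is compact, we may increase $\tau$ slightly and assume $\tau>0$. Dividing by $\tau$ contradicts~\eqref{hW} for $c=-a/(2\tau)$.

The highest point $(1,q)$ of $\mathcal{L}\cap\conv W$ is a boundary point of $\conv W$, so it lies on a supporting line. It is therefore a convex combination of two points of $W$, with weights $\omega$ and $1-\omega$, say. Multiply the two corresponding solutions~\eqref{mode} by $\sqrt{\omega}$ and $\sqrt{1-\omega}$, and stack their real and imaginary parts. The result solves~\eqref{rec} for the $4$-fold system and satisfies
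\[
\|\bw_{k}\|^{2}=\bw_{k}^{T}\by_{k}=\gamma^{2k},\qquad\|\by_{k}\|^{2}=q\gamma^{2k},\qquad\|\bx_{k}\|=\gamma^{k}\|\bx_{0}\|\neq0.
\]
As $q\geq\eps^{-2}$, it is an orthogonal run. Let $\gamma\uparrow R^{\perp}(\eps)$.
\end{proof}

\subsection{Symmetric smoothers}

If $M$ is symmetric, no copies are needed and $R(\eps)$ has a closed form. The proof uses a norm adapted to the tolerance.

\begin{theorem}\label{thm:sym}
Let $M=M^{T}$ and $F=MA+(1-\eps)(I-MA)\Pi_{A}$. Then
\begin{equation}\label{sym}
\rITG(\eps)=R(\eps)=\max\big\{1-\lambda_{n-r+1}(F),\ \lambda_{\max}(F)-1\big\}.
\end{equation}
This factor is attained by the coarse solver $(1-\eps)\Ac^{\dagger}$. Moreover,
\begin{equation}\label{sandwich}
\rITG(\eps)^{\nu}\leq\Gamma_{\nu}(\eps)\leq\rITG(\eps)^{\nu-1}\qquad\forall\,\nu\geq1.
\end{equation}
\end{theorem}

\begin{proof}
Write $D=D_{\eps}$ and $H=D^{1/2}SD^{1/2}$. Since $H$ is symmetric and similar to $DS$, Lemma~\ref{lem:eig} shows that the maximum in~\eqref{sym} equals $\|H\|$. For any run,
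\[
\|D^{-1/2}\bx_{k+1}\|^{2}=\|E\bx_{k}\|^{2}+\eps^{-1}\|\bw_{k}\|^{2}\leq\|E\bx_{k}\|^{2}+\eps\|\by_{k}\|^{2}=\|D^{1/2}S\bx_{k}\|^{2}.
\]
Consequently, $\|D^{-1/2}\bx_{1}\|\leq\|\bx_{0}\|$ and $\|D^{-1/2}\bx_{k+1}\|\leq\|H\|\,\|D^{-1/2}\bx_{k}\|$. Because $\|\bx_{\nu}\|\leq\|D^{-1/2}\bx_{\nu}\|$, we get $\Gamma_{\nu}(\eps)\leq\|H\|^{\nu-1}$.

Conversely, let $\bx_{0}$ be a real eigenvector of $DS$ for an eigenvalue of modulus $\|H\|$, and take $\bw_{k}=\eps\by_{k}$. Then $\|\bx_{\nu}\|=\|H\|^{\nu}\|\bx_{0}\|$. This proves $\rITG(\eps)=\|H\|$ and~\eqref{sandwich}. The $2$-fold system has the same $\|H\|$, so $R(\eps)=\|H\|$ by Theorem~\ref{thm:gen}.
\end{proof}

Observe that $\eps^{2}$ enters the one-cycle identity~\eqref{one}, whereas $\eps$ itself enters the asymptotic identity~\eqref{sym}.

\section{Orthogonal coarse solvers and their analysis}\label{sec:orth}

The worst solver in Theorem~\ref{thm:sym} violates~\eqref{orth}, so one may hope for a better factor with CG. We call $M$ \textit{nonnegative} if $M=M^{T}$ and $S\succeq0$, that is, $AMA\preceq A$. Every symmetrized smoother $\widetilde{M}$ is nonnegative; this includes symmetrized Gauss--Seidel. For $\beta\geq0$, put
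\begin{equation}\label{alpha}
\alpha(\beta):=\frac{\eps^{2}(1+\beta)}{\eps^{2}+\beta}\in(\eps^{2},1].
\end{equation}
This function is decreasing, and $\alpha=\alpha(\beta)$ satisfies
\begin{equation}\label{ab}
(1-\alpha+\beta)\eps^{2}=\alpha\beta.
\end{equation}
Hence every orthogonal run satisfies, for each $\beta\geq0$,
\begin{equation}\label{sector}
(\bw_{k}-\alpha\by_{k})^{T}(\bw_{k}+\beta\by_{k})=(1-\alpha+\beta)\|\bw_{k}\|^{2}-\alpha\beta\|\by_{k}\|^{2}\leq0.
\end{equation}
The first of the next two lemmas turns~\eqref{sector} into an upper bound. The second constructs runs that attain it.

\begin{lemma}\label{lem:sector}
Let $L$ be an operator on $V$, let $H_{t}=L^{T}D_{t}L$, and let $\alpha,\beta\geq0$. If $\bz\in V$, $\by=\Pi L\bz$, and $\bw\in\Vc$ satisfy $(\bw-\alpha\by)^{T}(\bw+\beta\by)\leq0$, then
\[
\|L^{T}(D_{0}L\bz+\bw)\|\leq\max\{\lambda_{\max}(H_{\alpha}),\,-\lambda_{\min}(H_{-\beta})\}\,\|\bz\|.
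\]
\end{lemma}

\begin{proof}
With $\bv=\bw-\frac{\alpha-\beta}{2}\by$, the hypothesis reads $\|\bv\|\leq\frac{\alpha+\beta}{2}\|\by\|$. So $\bv=U\by$ for a symmetric operator $U$ on $\Vc$ with $\|U\|\leq\frac{\alpha+\beta}{2}$: take a multiple of a Householder reflection or of the identity. Then $\Delta=\frac{\alpha-\beta}{2}I+U$ satisfies $\bw=\Delta\by$ and $-\beta I\preceq\Delta\preceq\alpha I$. The vector to be estimated is $X\bz$, where $X=L^{T}(D_{0}+\Pi\Delta\Pi)L$ is symmetric and $H_{-\beta}\preceq X\preceq H_{\alpha}$.
\end{proof}

\begin{lemma}\label{lem:zigzag}
Let $\beta,\gamma>0$ and $\alpha=\alpha(\beta)$. Suppose that
\[
D_{\alpha}S\bx_{+}=\gamma\bx_{+},\qquad D_{-\beta}S\bx_{-}=-\gamma\bx_{-},
\]
and that the vectors $\by_{\pm}=\Pi S\bx_{\pm}$ are nonzero and orthogonal to each other. After rescaling $\bx_{+}$ and $\bx_{-}$, the sequence
\begin{equation}\label{zigzag}
\bx_{k}=\gamma^{k}\big(\bx_{+}+(-1)^{k}\bx_{-}\big),\qquad\bw_{k}=\gamma^{k}\big(\alpha\by_{+}-(-1)^{k}\beta\by_{-}\big)
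\end{equation}
is an orthogonal run with $\|\bw_{k}\|=\eps\|\by_{k}\|$. In particular, $\rITG^{\perp}(\eps)\geq\gamma$.
\end{lemma}

\begin{proof}
The eigenvalue equations give~\eqref{rec}. Let $p=(\eps^{2}+\beta)/(\alpha+\beta)\in(0,1)$, and rescale so that $\|\by_{+}\|^{2}=p$ and $\|\by_{-}\|^{2}=1-p$. Then $\|\by_{k}\|=\gamma^{k}$, and by~\eqref{ab},
\begin{align*}
\gamma^{-2k}\bw_{k}^{T}\by_{k}&=p\alpha-(1-p)\beta=\eps^{2},\\
\gamma^{-2k}\|\bw_{k}\|^{2}&=p\alpha^{2}+(1-p)\beta^{2}=(\alpha-\beta)\eps^{2}+\alpha\beta=\eps^{2}.
\end{align*}
Finally, $\bx_{0}\neq0$ because $\by_{0}\neq0$, and $\bx_{k}=\gamma^{k}\bx_{0}$ for even $k$.
\end{proof}

The alternation in~\eqref{zigzag} is modeled on the classical zigzag of steepest descent~\cite{Akaike}.

\begin{theorem}\label{thm:orth}
Let $M$ be nonnegative, and define
\begin{equation}\label{Q}
Q(M,\eps):=\min_{\beta\geq0}\,\max\big\{\mu_{+}\big(M,\alpha(\beta)\big),\ \mu_{-}(M,-\beta)\big\}.
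\end{equation}
Then $R^{\perp}(\eps)=Q(M,\eps)$ and
\[
\Gamma_{\nu}^{\perp}(\eps)\leq Q(M,\eps)^{\nu-1}\qquad\forall\,\nu\geq1.
\]
If $\Pi S=0$, then $\rITG^{\perp}(\eps)=Q(M,\eps)=\rTG$. Otherwise, the minimum is attained at some $\beta>0$ where the two entries coincide, and
\begin{equation}\label{Qeq}
\rITG^{\perp}(\eps)=Q(M,\eps)
\end{equation}
holds whenever one of the two corresponding eigenvalues, $\lambda_{\max}(D_{\alpha(\beta)}S)$ or $\lambda_{\min}(D_{-\beta}S)$, is multiple. In particular, \eqref{Qeq} always holds for the $2$-fold system.
\end{theorem}

\begin{proof}
Let $L=S^{1/2}$ and $H_{t}=LD_{t}L=H_{0}+tL\Pi L$. Note that $H_{0}\succeq0$ has the same eigenvalues as $E$. By Lemma~\ref{lem:eig}, the two entries in~\eqref{Q} are
\[
f(\beta)=\lambda_{\max}(H_{\alpha(\beta)})\quad\text{and}\quad g(\beta)=-\lambda_{\min}(H_{-\beta}).
\]
For an orthogonal run, $\bz_{k}=L\bx_{k}$ satisfies $\by_{k}=\Pi L\bz_{k}$ and $\bz_{k+1}=L(D_{0}L\bz_{k}+\bw_{k})$. By~\eqref{sector} and Lemma~\ref{lem:sector}, $\|\bz_{k+1}\|\leq\max\{f(\beta),g(\beta)\}\|\bz_{k}\|$ for each $\beta$. Also, $\|\bz_{0}\|\leq\|\bx_{0}\|$, and~\eqref{step} gives $\|\bx_{\nu}\|\leq\|S\bx_{\nu-1}\|\leq\|\bz_{\nu-1}\|$. The bound on $\Gamma_{\nu}^{\perp}$ follows.

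If $\Pi S=0$, then $\Pi L=0$ and $H_{t}=H_{0}$, so $Q(M,\eps)=\rTG$ and~\eqref{trivial} gives equality. Now let $\Pi S\neq0$. The continuous functions $f$ and $g$ are nonincreasing and nondecreasing, respectively. Moreover, $f(0)=\|S\|>0\geq g(0)$, and $g(\beta)\to\infty$ as $\beta\to\infty$. Hence $f(\beta)=g(\beta)=:\gamma$ for some $\beta>0$, and $\gamma=Q(M,\eps)$. With $\alpha=\alpha(\beta)$, we have $H_{\alpha}\succeq\alpha S$, so $\gamma>0$.

A nonzero eigenvalue of $D_{t}S$ has an eigenspace of the same dimension as for the symmetric operator $H_{t}$. If $\gamma$ or $-\gamma$ is multiple, we can thus choose eigenvectors $\bx_{\pm}$ as in Lemma~\ref{lem:zigzag} that obey the single linear condition $\by_{+}^{T}\by_{-}=0$. Here $\by_{-}\neq0$, since otherwise $-\gamma$ would be an eigenvalue of $E$. If $\by_{+}=0$, then $\gamma$ is an eigenvalue of $E$, and~\eqref{Qeq} follows from~\eqref{trivial}. If $\by_{+}\neq0$, it follows from Lemma~\ref{lem:zigzag}.

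For $m$-fold systems with $m\geq2$, all eigenvalues are multiple and $Q(M,\eps)$ is unchanged. Taking $m=4$ and using Theorem~\ref{thm:gen} gives $R^{\perp}(\eps)=Q(M,\eps)$.
\end{proof}

The \textit{symmetric cycle} is Algorithm~\ref{alg} followed by one smoothing step with $M^{T}$. Its exact version has the factor $\sigma^{2}$. For this cycle, the above bounds hold at every step.

\begin{corollary}\label{cor:symcycle}
Let $M$ be any smoother satisfying {\rm\textbf{(A1)}}. Under~\eqref{acc}, the worst-case factor of $\nu$ symmetric cycles is exactly $\mu_{+}(\widetilde{M},\eps)^{\nu}$. Under~\eqref{acc} and~\eqref{orth}, each symmetric cycle multiplies the $A$-seminorm of the error by at most $Q(\widetilde{M},\eps)$.
\end{corollary}

\begin{proof}
A symmetric cycle maps $\bz$ to $S^{T}(D_{0}S\bz+\bw)$, with $\by=\Pi S\bz$. Apply Lemma~\ref{lem:sector} with $L=S$, so that $H_{t}$ has the eigenvalues of $D_{t}S_{\widetilde{M}}$. The second claim then follows from~\eqref{sector}. For the first, take $\alpha=\beta=\eps$. Since $H_{\eps}+H_{-\eps}=2H_{0}\succeq0$, the bound in the lemma is $\lambda_{\max}(H_{\eps})$. It is attained in every cycle when $\bz$ is a corresponding eigenvector and $\bw=\eps\by$.
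\end{proof}

\begin{remark}\label{rem:V}
Corollary~\ref{cor:symcycle} covers symmetric V-cycles with Galerkin matrices and an inexact coarsest solve. Let $P_{\ell}$ be the prolongation from level $\ell$ to the finest level, let $A_{\ell}=P_{\ell}^{T}AP_{\ell}$, and suppose that the smoothers satisfy $\|I-M_{\ell}A_{\ell}\|_{A_{\ell}}\leq1$. Smoothing on level $\ell$ multiplies the fine-grid error by $I-P_{\ell}M_{\ell}P_{\ell}^{T}A$. This map sends $P_{\ell}\bv$ to $P_{\ell}(I-M_{\ell}A_{\ell})\bv$ and fixes all vectors $A$-orthogonal to $\mathcal{R}(P_{\ell})$, so it does not increase the $A$-seminorm. The whole downward sweep is therefore one smoother $M$ satisfying \textbf{(A1)}, and the upward sweep is $M^{T}$. It remains to take for $P$ the prolongation from the coarsest level.
\end{remark}

\section{Optimal coarse tolerances}\label{sec:tol}

In practice one often knows little more than a bound $\rho$ for $\rTG$. We now determine the largest $\eps$ that guarantees a target factor $\gamma$ on the basis of this information, and then test~\eqref{claimed} on an example.

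\subsection{Sharp estimates}

\begin{theorem}\label{thm:tol}
Let $\rTG\leq\rho<\gamma<1$ and $b=\dfrac{\gamma-\rho}{1-\rho\gamma}$.
\begin{enumerate}[label={\rm(\alph*)},leftmargin=1cm]
\item For any $M$, if $\eps\leq\gamma b^{\,r-s}$, then $\rITG(\eps)\leq\gamma$.
\item For symmetric $M$, if $\eps\leq\gamma b$, then $\rITG(\eps)\leq\gamma$.
\item For nonnegative $M$, if $\eps\leq(\gamma-\rho)/(1-\rho)$, then $\rITG(\eps)\leq\gamma$.
\item For nonnegative $M$, if $\eps\leq\sqrt{\gamma b}$, then $\rITG^{\perp}(\eps)\leq Q(M,\eps)\leq\gamma$.
\end{enumerate}
All four tolerances are optimal for all $0\leq\rho<\gamma<1$, and in {\rm(a)} for every value of $r-s$. Namely, when $\eps$ equals the stated tolerance, there is a system of the stated kind with $\rTG=\rho$ that has a nonzero run with $\|\bx_{k}\|=\gamma^{k}\|\bx_{0}\|$ for all $k$. In {\rm(d)}, this run is produced by standard CG, started from zero and stopped as soon as~\eqref{acc} holds.
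\end{theorem}

Each tolerance increases strictly from $0$ to $1$ as $\gamma$ goes from $\rho$ to $1$. So any larger $\eps$ allows a factor greater than $\gamma$.

\begin{proof}
Note that every contraction $S$ and every orthogonal projector $\Pi\neq0,I$ arise from a system with $A=I$ and $M=I-S$.

(a) Write $S$ in blocks with respect to $V=\Vc\oplus\Vf$. The eigenvalues of $E$ are $0$ and the eigenvalues $\xi_{1},\ldots,\xi_{r-s}$ of $S_{\rm ff}$, so $|\xi_{j}|\leq\rho$. If $\bx=(\zeta I-E)^{-1}\bw$ has components $\bx_{\rm c}$ and $\bx_{\rm f}$, then
\[
\zeta\bx_{\rm c}=\bw,\qquad S\bx=G(\zeta)\bw+\zeta\bx_{\rm f}.
\]
For $|\zeta|=1$, the inequality $\|S\bx\|\leq\|\bx\|$ therefore gives $\|G(\zeta)\|\leq1$. Eliminating $\bx_{\rm f}$ shows that
\[
G(\zeta)=\zeta^{-1}\big(S_{\rm cc}+S_{\rm cf}(\zeta I-S_{\rm ff})^{-1}S_{\rm fc}\big).
\]
We remove the poles by a Blaschke product, a standard device for resolvents of contractions:
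\[
B(\zeta)=\zeta\prod_{j=1}^{r-s}\frac{\zeta-\xi_{j}}{1-\overline{\xi_{j}}\zeta}.
\]
By Cramer's rule, $BG$ extends holomorphically to a neighborhood of the closed unit disk. Since $|B|=1$ on the unit circle, the maximum principle gives $\|B(\zeta)G(\zeta)\|\leq1$ in the disk. For $|\zeta|=\gamma'\in(\gamma,1)$, we have
\[
\bigg|\frac{\zeta-\xi_{j}}{1-\overline{\xi_{j}}\zeta}\bigg|\geq\frac{\gamma'-|\xi_{j}|}{1-\gamma'|\xi_{j}|}\geq\frac{\gamma'-\rho}{1-\rho\gamma'}>b.
\]
Thus $|B(\zeta)|>\eps$ and $h(\gamma',0)<\eps^{-2}$. Apply Theorem~\ref{thm:gen} and let $\gamma'\downarrow\gamma$.

(b) By Theorem~\ref{thm:sym}, $D_{\eps}S\bx=\mu\bx$ for some real $\bx\neq0$ and $|\mu|=\rITG(\eps)$. Choose unit vectors $\bv_{\rm c}\in\Vc$ and $\bv_{\rm f}\in\Vf$ whose span contains $\bx$, and let $S'$ be the compression of $S$ to this plane. The plane is invariant under the symmetric operator $D_{\eps}$, so $D_{\eps}S'\bx=\mu\bx$. The two-dimensional system defined by the contraction $S'$ has the exact asymptotic factor $|\bv_{\rm f}^{T}S\bv_{\rm f}|\leq\|S_{\rm ff}\|=\rTG$, where we used the symmetry of $S_{\rm ff}$. Part (a) with $r-s=1$ gives $|\mu|\leq\gamma$.

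(c) Let $H_{t}=S^{1/2}D_{t}S^{1/2}$. For $0\leq t\leq1$,
\begin{equation}\label{chord}
0\preceq H_{t}=(1-t)H_{0}+tS\preceq\big(\rho+t(1-\rho)\big)I.
\end{equation}
Take $t=\eps$ and use Theorem~\ref{thm:sym}.

(d) Take $\beta=\gamma$ in~\eqref{Q}. Since $H_{-\gamma}\succeq-\gamma S\succeq-\gamma I$, we have $\mu_{-}(M,-\gamma)\leq\gamma$. The expression~\eqref{alpha} increases with $\eps$, so
\begin{equation}\label{alphagamma}
\alpha(\gamma)\leq\frac{(1+\gamma)b}{1+b}=\frac{\gamma-\rho}{1-\rho},
\end{equation}
with equality for $\eps^{2}=\gamma b$. Now~\eqref{chord} gives $\mu_{+}(M,\alpha(\gamma))\leq\gamma$, and Theorem~\ref{thm:orth} applies.

\textit{Optimality of {\rm(a)} and {\rm(b)}.} Let $d\geq1$ and $A=I_{d+1}$, with coordinates numbered $0,\ldots,d$. Let $P$ be the coordinate vector with index $0$, so that $r-s=d$. Put $a=\sqrt{1-\rho^{2}}$ and $S=J_{d}\cdots J_{1}$, where $J_{j}$ acts on coordinates $0$ and $j$ by the reflection
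\[
\begin{pmatrix}-\rho&a\\a&\rho\end{pmatrix}
\]
and fixes the others. Then $S$ is orthogonal. For $\bx=(x_{0},\ldots,x_{d})^{T}$, it is given by
\[
t_{0}=x_{0},\qquad t_{j}=-\rho t_{j-1}+ax_{j},\qquad(S\bx)_{j}=at_{j-1}+\rho x_{j}\quad(1\leq j\leq d),
\]
and $(S\bx)_{0}=t_{d}$. Hence $S_{\rm ff}$ is triangular with diagonal entries $\rho$, and $\rTG=\rho$. Choose $x_{0}=1$ and $x_{j}=ab^{1-j}/(\gamma-\rho)$. By induction, $t_{j}=b^{-j}$ and $(S\bx)_{j}=\gamma x_{j}$ for $1\leq j\leq d$. For $\eps=\gamma b^{d}$, it follows that $D_{\eps}S\bx=\gamma\bx$, and $\bw_{k}=\eps\by_{k}$ gives the required run. When $d=1$, $S$ is symmetric.

\textit{Optimality of {\rm(c)} and {\rm(d)}.} Let $A=I_{4}$, with coordinate vectors $\bq_{1},\ldots,\bq_{4}$. Put $\alpha=(\gamma-\rho)/(1-\rho)$ and $\bv=\sqrt{1-\rho}\,\bq_{1}+\sqrt{\rho}\,\bq_{3}$, and define
\begin{equation}\label{example}
S=\bv\bv^{T}+\bq_{2}\bq_{2}^{T},\qquad P=\big(\sqrt{1-\alpha}\,\bq_{1},\ \sqrt{1+\gamma}\,\bq_{2}\big).
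\end{equation}
Here $S$ is an orthogonal projector and $E=\sqrt{\rho}\,\bq_{3}\bv^{T}$, so $\rTG=\rho$. Since $\bv^{T}D_{\alpha}\bv=\gamma$, the vectors $\bx_{+}=D_{\alpha}\bv$ and $\bx_{-}=\bq_{2}$ satisfy
\[
D_{\alpha}S\bx_{+}=\gamma\bx_{+},\qquad D_{-\gamma}S\bx_{-}=-\gamma\bx_{-}.
\]
The first equation settles (c), where $\eps=\alpha$.

For (d), let $\eps^{2}=\gamma b$, so that $\alpha=\alpha(\gamma)$ by~\eqref{alphagamma}. The vectors $\by_{+}$ and $\by_{-}$ are nonzero multiples of $\bq_{1}$ and $\bq_{2}$. Lemma~\ref{lem:zigzag} with $\beta=\gamma$ gives an orthogonal run, and $\|\bx_{k}\|=\gamma^{k}\|\bx_{0}\|$ because $\bx_{+}\perp\bx_{-}$. Along this run, $\rc=P^{T}\by_{k}$, and~\eqref{zigzag} shows that
\[
P\rc=PP^{T}\by_{k}=\by_{k}-\bw_{k}=P\eh.
\]
Hence $\eh=\rc$, and~\eqref{orth} becomes $\rc^{T}\rc=\rc^{T}\Ac\rc$. So the first CG step has length $1$ and produces exactly $\eh$. Its relative error is $\eps$, while that of the zero initial vector is $1$. Therefore CG stops with this output.
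\end{proof}

Solving $\eps^{2}=\gamma b$ for $\gamma$ gives the function $\Phi$ in~\eqref{Phi}. The exact asymptotic factor associated with $\widetilde{M}$ is $\sigma^{2}$, so Corollary~\ref{cor:symcycle} and Remark~\ref{rem:V} yield the following result.

\begin{corollary}\label{cor:Phi}
Suppose that a symmetric two-grid cycle, or a symmetric V-cycle as in Remark~\ref{rem:V}, has the factor $\rho\in(0,1)$ with an exact coarsest solver. If the coarsest solver satisfies~\eqref{acc} and~\eqref{orth}, then each cycle multiplies the $A$-seminorm of the error by at most
\[
\Phi(\rho,\eps)<\min\Big\{\rho+\frac{1-\rho^{2}}{\rho}\,\eps^{2},\ \rho+(1-\rho)\eps\Big\}.
\]
\end{corollary}

\begin{proof}
Only the displayed inequality remains to be shown. For $\gamma=\Phi(\rho,\eps)\in(\rho,1)$, we have $\gamma-\rho=\eps^{2}(1-\rho\gamma)/\gamma<\eps^{2}(1-\rho^{2})/\rho$. Also,
\[
\gamma(1-\rho)^{2}-(\gamma-\rho)(1-\rho\gamma)=\rho(1-\gamma)^{2}>0,
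\]
which gives $\eps^{2}=\gamma b>(\gamma-\rho)^{2}/(1-\rho)^{2}$.
\end{proof}

\begin{remark}
The bound $\rho+(1-\rho)\eps$ corresponding to part (c) is well known for linear coarse solvers; see, e.g.,~\cite{Notay2007}. By Corollary~\ref{cor:Phi}, the single line search of Remark~\ref{rem:line} improves it for any coarse solver. By convexity, it is in turn smaller than the bound $\sqrt{\rho+\eps^{2}(1-\rho)}$ mentioned in the introduction.
\end{remark}

\begin{remark}\label{rem:scale}
Replacing $S$ by $\theta S$, $\theta>0$, turns each run $(\bx_{k})$ into $(\theta^{k}\bx_{k})$ and multiplies all asymptotic factors by $\theta$. Letting $\theta\uparrow1$ shows that the tolerances remain optimal among strictly contractive smoothers. In the other direction, if $\|I-MA\|_{A}\leq\theta$ and $\gamma<\theta<1$, then Theorem~\ref{thm:tol} may be applied with $\rho/\theta$ and $\gamma/\theta$ in place of $\rho$ and $\gamma$.
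\end{remark}

\begin{remark}\label{rem:shift}
For $\rho=0$, the example for (a) has $\rTG=0$ and $\rITG(\eps)=\eps^{1/r}$, which tends to $1$ as $r\to\infty$. For nonsymmetric smoothers, a uniform bound on $\rTG$ therefore does not give a uniform bound on $\rITG$.

In the same example, $G(\zeta)=\zeta^{-r}$. Choosing $\zeta^{-r}=1+{\rm i}\sqrt{\eps^{-2}-1}$ in~\eqref{mode} gives an orthogonal run of the $2$-fold system with the factor $\eps^{1/r}$. For $r=2$, the smoother is symmetric and $\sqrt{\eps}>\eps=\Phi(0,\eps)$, so nonnegativity cannot be dropped in (d). The original system has $s=1$, where~\eqref{acc} and~\eqref{orth} force an exact solve and $\rITG^{\perp}(\eps)=0$. Hence copies cannot be avoided in the last assertion of Theorem~\ref{thm:gen}.
\end{remark}

\subsection{An example with Gauss--Seidel smoothing}

Inequality~\eqref{claimed} would guarantee the factor $\gamma$ for $\eps^{2}=(\gamma^{2}-\rho^{2})/(1-\rho^{2})$. This exceeds the optimal value $\gamma b$ for all $0<\rho<\gamma<1$, because
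\[
(\gamma+\rho)(1-\rho\gamma)-\gamma(1-\rho^{2})=\rho(1-\gamma^{2})>0.
\]
The failure also occurs with the smoother and coarse solver used in the experiments of~\cite{Xu2024}. Let $0<a<1$, let
\[
A=I_{2}\otimes\begin{pmatrix}1&-a\\-a&1\end{pmatrix},
\]
and let $M$ be the symmetrized Gauss--Seidel smoother. Then
\[
I-MA=I_{2}\otimes\begin{pmatrix}0&a^{3}\\0&a^{2}\end{pmatrix},
\]
so the symmetric operator $S$ has the eigenvalues $0,0,\theta,\theta$ with $\theta=a^{2}$. If $S_{0}$ and $P_{0}$ denote the matrices in~\eqref{example}, then $S=\theta OS_{0}O^{T}$ for an orthogonal matrix $O$. Choose $P=A^{-\frac12}OP_{0}$, so that $\Ac=P_{0}^{T}P_{0}$. Both CG and the test~\eqref{acc} are invariant under scaling of $\rc$. Hence the CG run $(\bx_{k})$ for~\eqref{example} becomes the CG run $(\theta^{k}O\bx_{k})$ for this system. Its factor is $\theta\gamma$, while $\rTG=\theta\rho$.

For $\rho=0.3$, $\gamma=0.4$, and $\theta=0.95$, we get $\eps=1/\sqrt{22}$ and $\rTG=0.285$. Every cycle multiplies the error norm by exactly $0.38$, whereas the right side of~\eqref{claimed} is less than $0.351$.

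It is suggested in~\cite{Xu2024} that $\eps=1/\sqrt{13}$ ensures $\rITG\leq0.4$ when $\rTG=0.3$. Table~\ref{tab} lists the largest tolerances for which such a guarantee holds.

\begin{table}[h!]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|l|c|}
\hline
Smoother & Coarse solver & Optimal tolerance\\
\hline
arbitrary & general & $\frac25\big(\frac{5}{44}\big)^{r-s}$\\
symmetric & general & $1/22$\\
nonnegative & general & $1/7$\\
nonnegative & orthogonal (e.g., CG) & $1/\sqrt{22}$\\
\hline
\end{tabular}
\medskip
\caption{\small Theorem~\ref{thm:tol} for $\rho=0.3$ and $\gamma=0.4$}\label{tab}
\end{table}

\section{Conclusions}\label{sec:con}

For SPSD systems and coarse solvers of prescribed relative accuracy, we have found the worst-case factor of one two-grid cycle for every smoother, and the worst-case asymptotic factor for every symmetric smoother. For nonsymmetric smoothers and for orthogonal coarse solvers, our asymptotic formulas are exact after taking at most four copies of the system; for a single copy they are in general only shown to be upper bounds. The resulting tolerances are optimal. They show that, with a symmetrized smoother, the Galerkin orthogonality of CG reduces the worst-case effect of the coarse error from first to second order.

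\end{document}
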